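\documentclass[10pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Cand}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Losing voter blocs in random STV elections]{Losing voter blocs overturn STV committees in impartial elections with many candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the single transferable vote (STV), removing ballots which rank only losing candidates can replace every winner in specially constructed elections. We show that changes of this order are typical under impartial culture with many candidates. Ballots may be truncated, provided that a fixed share is complete and some rank a single candidate, and the number of voters tends to infinity first. Suppose there are $m$ candidates and $k\le(1-\beta)m$ seats, with $\beta>0$ fixed and $m$ large. Under Scottish or Meek STV, with high probability, for almost every losing candidate, removing the ballots which rank only that candidate leaves at most a fraction $(k/m)^c$ of the winners in place, where $c>0$ is a constant. Thus a constant fraction of the seats changes hands, and for fixed $k$ the whole committee does. In a variant of the model with front-runners and fringe candidates, a small change in the quota alone has the same effect on the contested seats under Scottish STV, and has no effect under Meek STV.
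\end{abstract}

\maketitle

\section{Introduction}

This article determines the order of the number of seats which change hands when the supporters of one losing candidate stay home in a random multiwinner election. Imagine that $m$ candidates compete for $m/2$ seats under the single transferable vote (STV). We pick a loser $z$, discard the \emph{bullet votes} for $z$ (the ballots which rank nobody else), and count again. None of the discarded ballots mentions a winner, and $z$ is only one of many losers, so we might expect at most a seat or two to move. We prove that under impartial culture, for large $m$, a constant fraction of all seats moves. If the number of seats is fixed instead, every winner is replaced.

Graham-Squire, Jones, and McCune \cite{GJM} introduced the criteria of independence of losing and of winning voter blocs to describe such outcomes. They built profiles in which removing bullet votes replaces the entire STV committee, and described these profiles as extreme. In 1070 Scottish elections they found 40 violations of the losing bloc criterion under Scottish STV and 19 under Meek STV. The criterion can be met: the Chamberlin--Courant rule satisfies it \cite{GJM}, and Aziz et al.\ \cite{ALPPR} gave a rule which satisfies it together with proportionality for solid coalitions. For the related spoiler effect, Brubach et al.\ \cite{BJMW} report a wide gap between the worst case and the Scottish data, where no spoiler changes more than one STV seat. Scottish elections have few candidates, and these results leave open whether large changes require a carefully designed profile or only a long count.

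The suspicion that STV amplifies small changes goes back to Dummett \cite{D84,D97}, who called the method quasi-chaotic. Miller \cite{Mi07} gave a simple example of this butterfly effect. In a different probabilistic model, Quas \cite{Q04} showed that monotonicity anomalies of single-winner STV become prevalent as the number of candidates grows. The large electorate limit of impartial culture is a standard setting \cite{HT}, and Durand, de Panafieu, and Perarnau \cite{DPP} use it to study the manipulability of single-winner STV. These works do not address how much of a committee changes in a typical election.

We prove two results, for $m$ large and any number of seats $k$ with $k/m$ bounded away from $1$. Theorem \ref{thm:bloc} concerns impartial culture with truncated ballots. With high probability, for all but $O(m/\sqrt{\log m})$ candidates $z$, removing the bullet votes for $z$ leaves at most $k(k/m)^c$ winners in place. The same holds if $z$ withdraws, so almost every loser is a spoiler. Theorem \ref{thm:quota} concerns a mechanism special to multiwinner elections, which was observed in an East Ayrshire election in \cite{GJM}: the removed ballots matter only because they change the quota, and hence the size of a surplus. In a model with front-runners and fringe candidates, this alone causes the same turnover of the contested seats under Scottish STV, while Meek STV is unaffected.

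Both proofs follow two counts side by side. If a fraction $\delta$ of the candidates leaves one count noticeably earlier than the other, their transfers disturb every tally by about $\sqrt\delta$ standard deviations. This changes the fate of a fraction of roughly $\sqrt{\delta}$ of the candidates, and the process repeats. A square-root response of this kind is familiar from Gaussian noise sensitivity \cite{Bo85}. We make it precise by means of a test candidate, in the spirit of the cavity method \cite{MPV}, and Pr\'ekopa's theorem \cite{P73}. Our results are asymptotic, with the number of voters tending to infinity before the number of candidates. They make no numerical prediction for elections of Scottish size.

Section \ref{prelim} defines the methods, the criteria, and the model. Section \ref{typical} states the two theorems and reduces them to one proposition about Gaussian counts. We develop the tools in Section \ref{compare}, prove the proposition in Section \ref{growth}, and list open questions in Section \ref{conclusion}.

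\section{Preliminaries}\label{prelim}

Let $\Cand$ be a set of $m$ candidates. A ballot is a linear ranking of some of the candidates, and a profile $P$ is a list of ballots. We write $W(P,k)$ for the winning committee of size $k$ under the method being discussed. Arithmetic is exact, ties are broken by a fixed order, and logarithms are natural.

\subsection{Multiwinner Voting Methods}

A candidate is \emph{continuing} if she has been neither elected nor eliminated. Both methods below stop when the seats are filled, or when the continuing candidates are just enough to fill them.\\

\textbf{Scottish STV}. With $V$ ballots, the quota is fixed at $q=\lfloor V/(k+1)\rfloor+1$. Each ballot starts with weight $1$ and counts for its highest continuing candidate. A candidate with tally $T\ge q$ is elected, and her ballots move on with their weights multiplied by the \emph{transfer value} $1-q/T$. When no surplus remains to be transferred, the continuing candidate with the lowest tally is eliminated and her ballots move on at their current weights.\\

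\textbf{Meek STV} \cite{HWW87}. Each elected candidate keeps a fraction of every vote which reaches her and passes on the rest. The fractions are chosen so that each elected candidate holds exactly one quota, where the quota is $1/(k+1)$ of the weight which is not exhausted. The fractions and the quota are determined by the current sets of elected and eliminated candidates. Continuing candidates who reach the quota are elected. If there are none, the lowest continuing candidate is eliminated.

\subsection{Voter Bloc Criteria}

\begin{definition}[\cite{GJM}]
A method satisfies \textbf{independence of losing voter blocs} (ILVB) if removing ballots which rank only losers never changes the committee. It satisfies \textbf{independence of winning voter blocs} (IWVB) if removing ballots which rank only members of a proper subset $\mathcal W$ of the winners never unseats a winner outside $\mathcal W$.
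\end{definition}

We write $P_z$ for the profile obtained from $P$ by removing all bullet votes for $z$.

\subsection{Our Model: Impartial Culture with Truncation}

Fix $p\in(0,1)$. A \emph{random ballot} consists of the first $L$ entries of a uniformly random ranking of $\Cand$, where $L\in\{1,\dots,m\}$ is independent of the ranking. The law of $L$ may depend on $m$, and is arbitrary subject to
\[
\PP(L=m)\ge p \qquad\text{and}\qquad \PP(L=1)>0 .
\]
An \emph{impartial profile} consists of $V$ independent random ballots. For fixed $m$, an event has \emph{limiting probability at least $x$} if the lower limit of its probability as $V\to\infty$ is at least $x$.

\section{Typical Case Analyses}\label{typical}

\begin{thm}\label{thm:bloc}
(ILVB and IWVB) Fix $p,\beta\in(0,1)$. There are $c,C>0$ such that the following holds for all large $m$ and all $1\le k\le(1-\beta)m$. For an impartial profile $P$, under Scottish STV or Meek STV, with limiting probability at least $1-m^{-c}$:
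\begin{enumerate}
\item[(a)] All but at most $Cm/\sqrt{\log m}$ candidates $z$ satisfy
\[
|W(P,k)\cap W(P_z,k)|\le k\,(k/m)^c .
\]
\item[(b)] If $k\le m^{c/2}$, then $W(P,k)\cap W(P_z,k)=\emptyset$ for these candidates and for every winner $z$.
\end{enumerate}
The same is true if $P_z$ is replaced by the profile in which $z$ is deleted from every ballot.
\end{thm}

There are at least $\beta m$ losers, so almost every loser yields a violation of ILVB in which a fraction at least $1-(1-\beta)^c$ of the seats changes hands. This fraction tends to $1$ if $k=o(m)$. For fixed $k\ge2$, part (b) shows that the worst cases found in \cite{GJM} for both ILVB and IWVB occur with probability tending to $1$.

In Theorem \ref{thm:bloc} the removed ballots act by changing the round in which $z$ is eliminated. To isolate the effect of the quota, we consider a \emph{front-runner election} for $2k$ seats. Besides the $m$ \emph{ordinary} candidates in $\Cand$, there are $k$ \emph{front-runners} and $\lceil\log^2m\rceil$ \emph{fringe} candidates. Each of $V$ voters independently draws a random ballot on $\Cand$ and, with probability $3/4$, places a uniformly chosen front-runner at its head. In addition, each fringe candidate receives $\lfloor V/(10m)\rfloor$ bullet votes.

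\begin{thm}\label{thm:quota}
(The quota alone) Fix $p,\beta\in(0,1)$. There is $c>0$ such that the following holds for all large $m$ and all $1\le k\le(1-\beta)m$. Remove the fringe ballots from a front-runner election. With limiting probability at least $1-m^{-c}$, under both methods and in both elections, all front-runners win and the fringe candidates are the first to be eliminated, and:
\begin{enumerate}
\item[(a)] Under Scottish STV, at most $k(k/m)^c$ of the $k$ ordinary winners keep their seats.
\item[(b)] Under Meek STV, the committee does not change.
\end{enumerate}
\end{thm}

\subsection{The Large Electorate Limit}

For nonempty $B\subseteq\Cand$ put
\[
\nu_0(B)=\frac{(|B|-1)!\,(m-|B|)!}{m!},\qquad \nu(B)=\PP(L>m-|B|)\,\nu_0(B).
\]
For $a\in B$, the number $\nu(B)$ is the probability that a random ballot ranks $a$ with exactly the members of $\Cand\setminus B$ above her. We regard $\nu$ and $\nu_0$ as measures on the family of nonempty sets, so that $p\nu_0\le\nu\le\nu_0$. For nonempty $S\subseteq\Cand$ let $\Omega(S)=\{B:B\supseteq S\}$ and $v(|S|)=\nu(\Omega(S))$. This is the probability that a given member of $S$ is the first member of $S$ on the ballot. Since $\nu_0(\Omega(S))=1/|S|$, for $t\le s$ we have
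\begin{equation}\label{eq:v}
v(m)=\frac1m,\qquad v(s)\le\frac1s,\qquad v(t)-v(s)\ge p\Big(\frac1t-\frac1s\Big).
\end{equation}
A \emph{field} is a family $G(S)=\sum_{B\supseteq S}g_B$, where the $g_B$ are independent centered Gaussian variables with variances $\nu(B)$. Thus $\Cov(G(S),G(T))=v(|S\cup T|)$. Along a decreasing chain of sets, a field is a Brownian motion observed at the times $v(|S|)$.

\begin{lem}\label{lem:clt}
In an impartial profile, let $T_a(S)$ be the number of ballots on which $a$ is the first member of $S$. Let $(G_a)_{a\in\Cand}$ be independent fields. As $V\to\infty$, the variables $(T_a(S)-T_{a'}(S))/\sqrt V$, over all $S$ and $a,a'\in S$, converge jointly in law to $G_a(S)-G_{a'}(S)$.
\end{lem}

\begin{proof}
Take weights $(x_a)_{a\in S}$ and $(y_a)_{a\in T}$, each with sum zero. On one random ballot, let $X$ be the $x$-weight of the first member of $S$, or $0$ if none is ranked. Define $Y$ from $T$ in the same way. Both have mean zero. Condition on the first member $a$ of $S\cup T$ on the ballot. If $a\in S\cap T$, then $XY=x_ay_a$. If $a\in S\setminus T$, then $X=x_a$ and $Y$ has conditional mean zero by symmetry within $T$. The case $a\in T\setminus S$ is the same. Hence
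\[
\EE[XY]=v(|S\cup T|)\sum_{a\in S\cap T}x_ay_a=\Cov\Big(\sum_{a\in S}x_aG_a(S),\sum_{a\in T}y_aG_a(T)\Big),
\]
and the central limit theorem applies.
\end{proof}

Give the candidates independent copies $(G_a,G'_a)$ of a pair of fields $(G,G')$. The \emph{first count} is the chain $\Cand=S_m\supset\dots\supset S_1$ in which $S_{j-1}$ is obtained from $S_j$ by removing the candidate who attains
\[
b_j=\min_{a\in S_j}G_a(S_j).
\]
Ties have probability zero. The \emph{second count} $(S'_j,b'_j)$ is defined in the same way from the fields $G'_a$. We consider two types of pairs of counts.\\

\textbf{Type I}. We have $G'=G$, and the second count is made to remove a fixed candidate $z$ first. That is, $S'_{m-1}=\Cand\setminus\{z\}$ and $b'_m=-\infty$.\\

\textbf{Type II}. We have $G'=\varrho G+\sqrt{1-\varrho^2}\,\widetilde G$, where $\widetilde G$ is an independent field, $\varrho>0$, and $\sqrt{1-\varrho^2}\ge(\log^2m)/(30m)$.

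\begin{prop}\label{prop:main}
Fix $p,\beta\in(0,1)$. There are $c,C>0$ such that the following holds for all large $m$ and all $2\le K\le(1-\beta)m$. Let $\mathcal F$ be the event $|S_K\cap S'_K|>K(K/m)^c$. For type I,
\[
\PP\big(\mathcal F\text{ and }z\in S_{\lfloor m-Cm/\sqrt{\log m}\rfloor}\big)\le m^{-c}
\qquad\text{and}\qquad \PP(\mathcal F\mid z\in S_K)\le m^{-c}.
\]
For type II, $\PP(\mathcal F)\le m^{-c}$.
\end{prop}

\subsection{Proofs of the Theorems}

We apply Proposition \ref{prop:main} with $K=k+1$ and with $\beta/2$ in place of $\beta$, and we call the resulting exponent $c_0$. We may assume $c_0<1$. For large $m$,
\begin{equation}\label{eq:Kk}
K(K/m)^{c_0}\le k(k/m)^{c_0/2},
\end{equation}
as one checks separately for $k\ge\sqrt m$ and $k<\sqrt m$. Both theorems will hold with $c=c_0/4$.

\begin{proof}[Proof of Theorem \ref{thm:bloc}]
As $V\to\infty$, we have $T_a(S)/V\to v(|S|)>0$ for all $a\in S$. Until someone is elected, the quota under either method is at least $1/(k+1)$ of the sum of the continuing tallies. So with probability tending to $1$, nobody is elected while more than $K$ candidates continue, and the winners are among the last $K$ continuing candidates.

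In $P_z$ the first tally of $z$ falls below all others by a positive multiple of $V$. The other $m-1>K$ candidates are still short of the quota, so $z$ is eliminated first. From then on the tallies are the numbers $T_a(S)$ with $z\notin S$, exactly as if $z$ had withdrawn, and the previous paragraph applies again. By Lemma \ref{lem:clt}, the elimination orders for $P$ and for all the $P_z$, down to $K$ candidates, converge jointly in law to the corresponding counts of type I.

Call $z$ \emph{exceptional} if $\mathcal F$ occurs for $z$. By Proposition \ref{prop:main} and Markov's inequality, with probability at least $1-m^{-c_0/2}$ there are at most $Cm/\sqrt{\log m}+1+m^{1-c_0/2}$ exceptional candidates. Together with \eqref{eq:Kk} this gives (a). If $k\le m^{c/2}$, then the bound in (a) is less than $1$. Moreover, the expected number of exceptional members of $S_K$ is at most $Km^{-c_0}\le m^{-c_0/2}$. This gives (b).
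\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quota}]
The first tallies, divided by $V$, tend to $3/(4k)$ for a front-runner, $1/(4m)$ for an ordinary candidate, and $1/(10m)$ or $0$ for a fringe candidate. Let $\zeta=\lceil\log^2m\rceil/(10m)$. The initial quota, divided by $V$, tends to $(1+\zeta)/(2k+1)$ before the removal and to $1/(2k+1)$ after it. The following statements hold with probability tending to $1$. All front-runners are elected at once. They retain $k$ quotas, which leaves at most $k+1$ quotas for the ordinary candidates. These have asymptotically equal tallies, so none is elected while more than $K$ of them continue. The fringe candidates receive no transfers and are eliminated first.

Under Meek STV the fringe ballots are now exhausted and no longer enter the quota. The two elections have the same elected and eliminated candidates and the same remaining ballots, so they proceed identically. This proves (b).

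Under Scottish STV, the transfer values of the front-runners in the two elections tend to
\[
\tau=1-\frac{4k(1+\zeta)}{3(2k+1)}\qquad\text{and}\qquad\tau'=1-\frac{4k}{3(2k+1)} .
\]
Here $0<\tau<\tau'\le5/9$ and $\tau'-\tau\ge4\zeta/9$. Apply the computation of Lemma \ref{lem:clt} to the ballots without and with a front-runner. The contributions of these two classes to tally differences are centered and uncorrelated. Hence the differences between ordinary tallies, divided by $\sqrt V$, converge to the differences of $\frac12(H_a+\sqrt3\,\tau\widetilde H_a)$ in the original election and of $\frac12(H_a+\sqrt3\,\tau'\widetilde H_a)$ in the modified one, where all $H_a,\widetilde H_a$ are independent fields. Rescaling does not affect the elimination order. After rescaling we have pairs of fields whose correlation $\varrho>0$ satisfies
\[
\sqrt{1-\varrho^2}=\frac{\sqrt3\,(\tau'-\tau)}{\sqrt{(1+3\tau^2)(1+3\tau'^2)}}\ge\frac\zeta3\ge\frac{\log^2m}{30m}.
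\]
The limiting counts are therefore of type II, and (a) follows from Proposition \ref{prop:main} and \eqref{eq:Kk}.
\end{proof}

\section{Comparing Two Counts}\label{compare}

From now on we work with a pair of counts of either type, and $m$ is large. The letters $c,C$ denote positive constants which may change from line to line. They depend only on $p$ unless we say otherwise.

\subsection{A Test Candidate}

Given the two counts, let $\gamma$ be the law of a fresh pair $(G,G')$. We think of it as belonging to a test candidate who faces the same thresholds but does not affect the counts. The events that she survives until $s$ candidates remain are
\[
E_s=\{G(S_j)>b_j\text{ for all }j>s\},\qquad E'_s=\{G'(S'_j)>b'_j\text{ for all }j>s\}.
\]
These are open convex sets in a finite-dimensional Gaussian space, and their intersections are nonempty. We write $\gamma[X\mid E]$ for conditional expectation and $\gamma[X;E]$ for the expectation of $X\mathbf 1_E$. The symbols $\PP$ and $\EE$ continue to refer to the real candidates. Put $\pi(t,s)=\gamma(E'_s\mid E_t)$.

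\begin{definition}
The pair of counts is \textbf{regular} if the following conditions hold, and also hold with the two counts exchanged.
\begin{enumerate}
\item[(R1)] $|\log(m\gamma(E_s)/s)|\le m^{-1/10}$ for all $s\ge m^{1/3}$.
\item[(R2)] $m^{-5}\le\gamma(E_K)\le(K/m)\log^2m$.
\item[(R3)] $\binom{|S_t\cap S'_s|}{j}\le m^9\binom tj\pi(t,s)^j$ for all $1\le s,t,j<m$.
\end{enumerate}
\end{definition}

\begin{lem}\label{lem:regular}
The pair is regular with probability $1-O(m^{-4})$. Moreover, for $x>0$, each of the events
\begin{equation}\label{eq:rare}
\gamma(E_K)<xK/m,\qquad\qquad |S_K\cap S'_K|>K\pi(K,K)/x
\end{equation}
has probability at most $x$. For type I, the bound $x$ also holds conditionally on $z\in S_K$.
\end{lem}

\begin{proof}
Fix a set $D$ of candidates. Run the first count with $D$ \emph{protected}, meaning that every minimum is taken over the candidates outside $D$. This gives sets $\widehat S_t$ and events $\widehat E_t$, for $t\ge|D|$, which depend only on the fields of candidates outside $D$. By induction on the rounds, $D\subseteq S_t$ if and only if the fields of every member of $D$ lie in $\widehat E_t$. In that case the real and protected counts agree down to size $t$. The same is true for the second count, provided for type I that $z\notin D$.

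Take $|D|=j$ and $t=j$. We see that, given the first count down to $S_j$, the fields of the members of $S_j$ are independent with law $\gamma(\cdot\mid E_j)$. Therefore the ratio $\gamma(E_{j-1})/\gamma(E_j)$ is independent of the past and is distributed as the largest of $j$ independent uniform variables on $[0,1]$. Equivalently,
\[
-\log\gamma(E_s)=\sum_{j=s+1}^mX_j/j
\]
with independent standard exponential variables $X_j$. In particular $\gamma(E_K)$ has the law of the $(K+1)$st smallest of $m$ uniform variables. For the second count of type I, replace $m$ by $m-1$.

By Bernstein's inequality, (R1) fails for a given $s$ with probability at most $2\exp(-csm^{-1/5})$. The number of the uniform variables below a given level is binomial. Markov's inequality for this number bounds the first event in \eqref{eq:rare}, and shows that the lower bound in (R2) fails with probability at most $m^{-4}$. By Chernoff's inequality the upper bound in (R2) fails with probability at most $\exp(-c\log^2m)$.

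Now let $|D|=j\le\min(s,t)$ with $s,t<m$, and protect $D$ in both counts. Integrating first over the fields of the members of $D$ gives
\begin{equation}\label{eq:protect}
\EE\big[\mathbf 1\{D\subseteq S_t\cap S'_s\}\,\pi(t,s)^{-j}\big]
=\EE\left[\frac{\gamma(\widehat E_t\cap\widehat E'_s)^j}{\gamma(\widehat E'_s\mid\widehat E_t)^j}\right]
=\EE\big[\gamma(\widehat E_t)^j\big]=\PP(D\subseteq S_t).
\end{equation}
For type I and $z\in D$, the left side is zero instead. Summing over $D$, we obtain
\[
\EE\left[\binom{|S_t\cap S'_s|}{j}\pi(t,s)^{-j}\right]\le\binom tj .
\]
The same argument applies with the counts exchanged. Markov's inequality and a union bound give (R3) with probability at least $1-2m^{-6}$, and the case $j=1$ bounds the second event in \eqref{eq:rare}.

It remains to condition on $z\in S_K$. The number $\gamma(E_K)$ is unchanged when the candidates are relabeled, so it is independent of this event. If $D\subseteq S_K$, then $z\in S_K$ is equivalent to $z\in\widehat S_K$. So \eqref{eq:protect} with $s=t=K$ stays true when the event $z\in S_K$ is inserted on both sides, and we conclude as before.
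\end{proof}

Condition (R3) transfers information from the test candidate to the real ones. For $2\le t<m$ and $s<m$ it implies
\begin{align}
|S_t\setminus S'_s|&\ge\tfrac15\,t\,(1-\pi(t,s))-6\log m,\label{eq:many}\\
|S_t\cap S'_s|&\le2t\,\pi(t,s)+\lceil\log^2m\rceil.\label{eq:few}
\end{align}
To see \eqref{eq:many}, let $d=|S_t\setminus S'_s|$ and $j=\lfloor t/2\rfloor\ge t/3$. We may assume $d\le t/4$. Then $\binom tj\le4^d\binom{t-d}j$, so $j(1-\pi)\le j\log(1/\pi)\le d\log4+9\log m$. To see \eqref{eq:few}, take $j=\lceil\log^2m\rceil$ and use $\binom Nj/\binom tj\ge((N-j)/t)^j$ for $j\le N\le t$.

Until the last step of Section \ref{growth} we fix a regular pair. The sets $S_j,S'_j$ and the thresholds are then deterministic, and all variances and covariances refer to $\gamma$. Since regularity is symmetric, every lemma also holds with the counts exchanged.

\subsection{Survival of the Test Candidate}

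A \emph{linear variable} is a linear combination of values of $G$ and $G'$. We use Pr\'ekopa's theorem \cite{P73} in the following form: the Gaussian measure of a translate of a convex set is a log-concave function of the translation vector. The next lemma collects some standard consequences.

\begin{lem}\label{lem:gauss}
Let $E$ be a nonempty open convex set, let $Z$ be a linear variable with $\Var Z\le\sigma^2$, and let $\mu=\gamma[Z\mid E]$. Let $E^\theta$ be the event that the sample lies in $E$ after the translation which adds $\theta\Cov(Z,Y)$ to every linear variable $Y$.
\begin{enumerate}
\item[(a)] $\mu\ge\theta^{-1}\log(\gamma(E^\theta)/\gamma(E))$ for $\theta>0$.
\item[(b)] $\gamma[e^{\theta(Z-\mu)}\mid E]\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. In particular, the variance of $Z$ given $E$ is at most $\sigma^2$.
\item[(c)] If $\gamma(F\mid E)=x>0$, then $\gamma[Z-\mu\mid E\cap F]\le\sigma\sqrt{2\log(1/x)}$.
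\end{enumerate}
\end{lem}

\begin{proof}
Completing the square gives $\gamma[e^{\theta Z};E]=e^{\theta^2\Var Z/2}\gamma(E^\theta)$. So the concave function $\log\gamma(E^\theta)$ has derivative $\mu$ at $0$, and $\gamma(E^\theta)\le e^{\theta\mu}\gamma(E)$. This proves (a) and (b). By Jensen's inequality and (b), we have $\theta\,\gamma[Z-\mu\mid E\cap F]\le\theta^2\sigma^2/2+\log(1/x)$. Optimizing over $\theta>0$ gives (c).
\end{proof}

By part (a), if $Z$ has nonnegative covariance with every $G(S_j)$, then $\gamma[Z\mid E_h]\ge0$ for every $h$. Put $\mu_h=\gamma[G(S_h)\mid E_h]$. Applying this observation to $G(S_u)$ and to $G(S_h)-G(S_u)$ gives
\begin{equation}\label{eq:mean}
0\le\gamma[G(S_u)\mid E_h]\le\mu_h\qquad(u\ge h).
\end{equation}

\begin{lem}\label{lem:height}
If $m^{1/3}\le t<m$, then $b_{t+1}\le\mu_t\le6/\sqrt t$.
\end{lem}

\begin{proof}
The increments of $G$ along the chain are independent, so $\mu_t=\gamma[G(S_{t+1})\mid E_t]\ge b_{t+1}$. Let $s=\min(2t,m)$. Given $E_s$, the variable $G(S_t)$ has mean $\mu_s$ and variance at most $1/t$. By (R1), $\gamma(E_t\mid E_s)\ge1/3$. The Cauchy--Schwarz inequality gives $\mu_t\le\mu_s+\sqrt{3/t}$. Iterate this bound and use $\mu_m=0$.
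\end{proof}

\section{The Growth of a Disagreement}\label{growth}

A \emph{scale} is a pair $(s,\eps)$, where $s$ is an integer with $\sqrt m\le s\le m$ and $1/\log m\le\eps\le1/100$. At a given scale we always write
\[
\ell=\lceil\eps s\rceil,\qquad u=s-2\ell,\qquad r=s-4\ell .
\]

\begin{definition}
The first count has a \textbf{gap} of size $d\ge1$ at $(s,\eps)$ if $|S'_r\setminus S_s|=d$. Gaps of the second count are defined symmetrically.
\end{definition}

A gap thus consists of candidates who leave one count more than $4\ell$ rounds before they leave the other. The definition makes sense whenever $r\ge1$, even if $(s,\eps)$ is not a scale. Decreasing $\eps$ can only enlarge a gap.

\begin{definition}
A \textbf{probe} for the first count at a scale $(s,\eps)$, of \emph{strength} $\eta\in(0,1]$ and \emph{ending} at $t<u$, is a linear variable $Z$ with $\Var Z\le1$ such that:
\begin{enumerate}
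\item[(i)] $\Cov(Z,G'(S'_j))=0$ for all $j$;
\item[(ii)] $\Cov(Z,G(S_j))$ is nonnegative for all $j$, is at least $\eta/\sqrt s$ for $u<j\le s$, and is zero for $j\le t$.
\end{enumerate}
\end{definition}

A probe is a piece of luck which helps the test candidate for a while in one count and is invisible in the other. We show that gaps produce probes, and that probes produce larger gaps.

\subsection{From Gaps to Probes}

\begin{lem}\label{lem:probe}
Suppose the first count has a gap of size $d$ at a scale $(s,\eps)$, and that $t<u$ satisfies
\begin{equation}\label{eq:room}
|S_u\setminus(S_t\cup S'_r)|\ge\ell .
\end{equation}
Then the first count has a probe at $(s,\eps)$ of strength $\frac18p^2\eps\sqrt{d/s}$ ending at $t$. Condition \eqref{eq:room} always holds for $t=\ell$. If another probe for the first count is constructed in this way at a scale $(\tilde s,\tilde\eps)$ with $\tilde s\le t$, then the two probes are uncorrelated.
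\end{lem}

\begin{proof}
We have $|S_u\setminus S'_r|\ge u-r=2\ell$, which proves the claim about $t=\ell$. For $a\in S'_r\setminus S_s$, let $S'(a)\subseteq S'_r$ be the smallest set of the second count which contains $a$. Define
\[
U^a_j=\{B:\ a\notin B,\ B\supseteq(S_j\cup S'(a))\setminus\{a\}\},\qquad
f_a=\mathbf 1_{U^a_s}-\kappa_a\mathbf 1_{U^a_t},\qquad \kappa_a=\frac{\nu(U^a_s)}{\nu(U^a_t)}.
\]
The families $U^a_j$ grow as $j$ decreases. So $\kappa_a\le1$, and $f_a$ is supported on $U^a_t$ and has $\nu$-integral zero. Writing $G(S)=\sum_{B\supseteq S}g_B$, we set
\[
Z=\frac s{\sqrt d}\sum_{a\in S'_r\setminus S_s}\ \sum_Bf_a(B)\,g_B .
\]

\emph{Variance.} If $S'(a')\subsetneq S'(a)$, then every set in $U^a_i$ contains $a'$ and no set in $U^{a'}_j$ does. So the functions belonging to different candidates have disjoint supports, even at different scales. For $j\le s$ put $n_j=|S_j\cup S'(a)|$. Then $\nu_0(U^a_j)=1/(n_j(n_j-1))$, and $s<n_s\le2s$. Hence $p/(4s^2)\le\nu(U^a_s)\le1/s^2$. Since $\int f_a^2\,d\nu=(1-\kappa_a)\nu(U^a_s)$, we get $\Var Z\le1$.

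\emph{The second count.} The family $\Omega(S'_j)$ is disjoint from $U^a_t$ if $a\in S'_j$, and contains $U^a_t$ otherwise. In both cases $f_a$ has integral zero over $\Omega(S'_j)$. This gives (i) for either type.

\emph{The first count.} The integral of $f_a$ over $\Omega(S_j)$ is zero if $a\in S_j$. Otherwise it equals
\[
\nu(U^a_{\max(j,s)})-\kappa_a\,\nu(U^a_{\max(j,t)}).
\]
This is nonnegative for all $j$ and is zero for $j\le t$. For $u<j\le s$, condition \eqref{eq:room} gives $n_j-n_t\ge\ell$, and the integral equals
\[
\nu(U^a_s)\,\frac{\nu(U^a_t\setminus U^a_j)}{\nu(U^a_t)}\ \ge\ \frac p{4s^2}\cdot p\Big(1-\frac{n_t}{n_j}\Big)\ \ge\ \frac{p^2\eps}{8s^2}.
\]
Summing over $a$ gives (ii) with the stated strength.

Finally, the function attached to $a$ at the scale $(\tilde s,\tilde\eps)$ is constant on $U^a_{\tilde s}\supseteq U^a_t$. It is therefore orthogonal to $f_a$, and the two probes are uncorrelated.
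\end{proof}

\subsection{From Probes to Gaps}

We first show that a probe is correlated with survival.

\begin{lem}\label{lem:sens}
Let $Z$ be a probe for the first count of strength $\eta$ at $(s,\eps)$. Suppose $h\le u$ and $\gamma[G(S_u)\mid E_h]\le M/\sqrt s$, where $M\ge1$. Then $\gamma[Z\mid E_h]\ge\eta\,e^{-C/\eps^2}$, where $C$ depends only on $p$ and $M$.
\end{lem}

\begin{proof}
Let $H(y)$ be the probability that $G(S_j)>b_j$ for all $h<j\le u$, given $G(S_u)=y$. This function is nondecreasing. Put $y_0=(M+2)/\sqrt s$. Given $E_h$, the variance of $G(S_u)$ is at most $2/s$, so $G(S_u)\le y_0$ with conditional probability at least $1/2$. By the Markov property,
\begin{equation}\label{eq:upper}
\gamma(E_h)\le2\gamma(E_s)H(y_0).
\end{equation}

Let $\lambda=9+3/\sqrt\eps$, and let $E^+\supseteq E_h$ be the event obtained from $E_h$ by lowering $b_j$ by $\lambda/\sqrt s$ for $u<j\le s$. We exhibit paths in $E^+\setminus E_h$. Put $w=s-\ell$. By (R1), $\gamma(E_w\mid E_s)\le1-\eps/2$. Given $E_s$, the sequence $G(S_s),\dots,G(S_w)$ is a martingale with mean $\mu_s\ge0$ and final variance at most $2/s$. By Kolmogorov's inequality it goes below $-3/\sqrt{\eps s}$ with probability at most $\eps/4$. So, given $E_s$, with probability at least $\eps/4$ the event $E_w$ fails while the sequence stays at or above $-3/\sqrt{\eps s}$.

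Next, the increments $\sqrt s\,(G(S_j)-G(S_w))$ for $u\le j\le w$ are values of an independent standard Brownian motion. By \eqref{eq:v} it runs for a time $T\in[p\eps,2]$. Let $x=M+2+3/\sqrt\eps$. By the reflection principle, the probability that this motion stays above $-1$ and ends above $x$ equals the probability that it ends in $[x,x+2]$. This is at least $e^{-C/\eps^2}$.

On both events together we have $G(S_u)\ge y_0$, and $G(S_j)\ge-(1+3/\sqrt\eps)/\sqrt s$ for $u<j\le s$. For these $j$, Lemma \ref{lem:height} gives $b_j\le7/\sqrt s$, so all the lowered thresholds are cleared. Thus
\[
\gamma(E^+\setminus E_h)\ge\tfrac\eps4\,e^{-C/\eps^2}\gamma(E_s)H(y_0).
\]
With \eqref{eq:upper} and a larger $C$, we get $\gamma(E^+)\ge(1+e^{-C/\eps^2})\gamma(E_h)$. For $\theta=\lambda/\eta$, property (ii) gives $E^+\subseteq E_h^\theta$. Now apply Lemma \ref{lem:gauss}(a) and enlarge $C$ once more.
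\end{proof}

A variable which is correlated with survival in one count and independent of the other forces the counts apart. For $0<x\le1$ let $\psi(x)=x/\sqrt{\log(e/x)}$. This function is increasing, and $\psi(x)\ge cx^{4/3}$.

\begin{lem}\label{lem:sep}
Let $m^{1/3}\le h\le t'\le t<m$ with $t'\le2h$. Let $Z$ be a linear variable with $\Var Z\le1$ which is uncorrelated with every $G'(S'_j)$, and with $G(S_j)$ for $h<j\le t$. If $\gamma[Z\mid E_h]\ge\alpha$, where $0<\alpha\le1$, then
\[
\max\big(|S_h\setminus S'_{t'}|,\ |S'_{t'}\setminus S_t|\big)\ge c\,h\,\psi(\alpha)-6\log m .
\]
\end{lem}

\begin{proof}
Let $F=\{G(S_j)>b_j\text{ for }h<j\le t\}$, so that $E_h=E_t\cap F$. Let $\mu=\gamma[Z\mid E_h]$. Since $Z$ is independent of $F\cap E'_{t'}$, we have $\gamma[Z;F\cap E'_{t'}]=0$, and hence
\[
\mu\,\gamma(E_h)=\gamma[Z;\,E_h\setminus E'_{t'}]+\gamma[-Z;\,(F\cap E'_{t'})\setminus E_t].
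\]
Put $x=1-\gamma(E'_{t'}\mid E_h)$ and $y=1-\gamma(E_t\mid E'_{t'})$. Let $\omega(\xi)=\xi\sqrt{2\log(e/\xi)}$, which is increasing on $[0,1]$. By Lemma \ref{lem:gauss}(c), the first term on the right is at most $(\mu x+\omega(x))\gamma(E_h)$. Since $\gamma[Z\mid E'_{t'}]=0$, the second is at most $\omega(y)\gamma(E'_{t'})$. By (R1), $\gamma(E'_{t'})\le3\gamma(E_h)$. Therefore
\[
\alpha(1-x)\le\omega(x)+3\omega(y).
\]
So either $x\ge1/2$ or $\omega(\max(x,y))\ge\alpha/8$. In both cases $\max(x,y)\ge c\psi(\alpha)$. Apply \eqref{eq:many} if the maximum is $x$, and its exchanged version if the maximum is $y$.
\end{proof}

\begin{lem}\label{lem:gap}
Suppose one count has a probe of strength $\eta$ at $(s,\eps)$ ending at $s-12\ell$. Then for some $\tilde s\in\{s-12\ell,\,s-20\ell\}$, one of the counts has a gap at $(\tilde s,2\eps)$ of size at least $cs\,\psi(\eta e^{-C/\eps^2})-6\log m$, provided this number is positive.
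\end{lem}

\begin{proof}
Say the probe is for the first count. Take $t=s-12\ell$, $t'=s-20\ell$, and $h=s-28\ell\ge s/2$. By \eqref{eq:mean} and Lemma \ref{lem:height}, Lemma \ref{lem:sens} applies with $M=9$. Now apply Lemma \ref{lem:sep}. Since $t-t'=t'-h=8\ell\ge4\lceil2\eps s\rceil$, the two sets in its conclusion are contained in the sets which define gaps at $(t',2\eps)$ and $(t,2\eps)$, respectively.
\end{proof}

\begin{lem}\label{lem:amp}
(Amplification) There is $A\ge1$, depending only on $p$, with the following property. Suppose one count has a gap of size $d$ at a scale $(s,\eps)$ with $\eps\ge A/\sqrt{\log m}$. Then for some $\tilde s\in[s-20\ell,\,s-4\ell]$, one of the counts has a gap at $(\tilde s,2\eps)$ of size at least
\[
s\,(d/s)^{2/3}\exp\big(-A^2/(12\eps^2)\big).
\]
\end{lem}

\begin{proof}
Say the gap belongs to the first count. Let $t=s-12\ell$, and let $\Delta$ denote the displayed quantity. If \eqref{eq:room} fails, then $|S_u\setminus S'_r|\ge2\ell$ gives $|S_t\setminus S'_r|>\ell$. Since $r-t=8\ell$, the second count has a gap at $(r,2\eps)$ of size at least $\eps s\ge\Delta$.

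If \eqref{eq:room} holds, combine Lemmas \ref{lem:probe} and \ref{lem:gap} with $\psi(x)\ge cx^{4/3}$. For $A$ large enough, the bound in Lemma \ref{lem:gap} is at least $2\Delta-6\log m$. Since $d\ge1$, $s\ge\sqrt m$, and $A^2/\eps^2\le\log m$, we have $\Delta\ge m^{1/6}m^{-1/12}\ge6\log m$. So the new gap has size at least $\Delta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

Constants may now depend on $\beta$ as well as $p$. Put $\eps_0=A/\sqrt{\log m}$, $\eps_*=\beta/1000$, and $N=|S_K\cap S'_K|$.

\medskip
\emph{Step 1: a first gap.} We find a gap at $(s_0,\eps_0)$ for some $s_0\ge(1-\beta/4)m$. For type I, assume that $z\in S_{\lfloor m-5\eps_0m\rfloor}$. This holds in particular if $z\in S_K$. Since $z\notin S'_{m-1}$, the second count has a gap at $(m-1,\eps_0)$.

For type II, the field $G^\circ=(G-\varrho G')/\sqrt{1-\varrho^2}$ is independent of $G'$. At the scale $(m,\eps_*)$, let $t=m-12\ell$ and
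\[
Z=\sqrt m\,\Big(G^\circ(\Cand)-\frac{v(m)}{v(t)}\,G^\circ(S_t)\Big).
\]
Then $\Var Z=1-v(m)/v(t)\le1$, and
\[
\Cov(Z,G(S_j))=\sqrt{\frac{1-\varrho^2}m}\,\Big(1-\frac{v(\max(j,t))}{v(t)}\Big).
\]
By \eqref{eq:v}, $Z$ is a probe of strength $p\eps_*\sqrt{1-\varrho^2}\ge c(\log^2m)/m$ ending at $t$. The bound in Lemma \ref{lem:gap} is at least $c\log^{3/2}m-6\log m>0$, so the required gap exists.

\medskip
\emph{Step 2: gaps of linear size.} Let $\eps_{i+1}=\min(\frac98\eps_i,\eps_*)$. Applying Lemma \ref{lem:amp} for as long as $s_i\ge\sqrt m$, we obtain gaps at $(s_i,\eps_i)$ whose sizes $d_i$ satisfy
\[
d_i\ge s_i\exp(-A^2/\eps_i^2),\qquad (1-21\eps_i)s_i\le s_{i+1}\le(1-4\eps_i)s_i .
\]
Indeed, the bound on $d_0$ says only that $d_0\ge s_0/m$, and the induction step follows from $\frac23+\frac1{12}\le(\frac89)^2$. The numbers $\eps_i$ which are smaller than $\eps_*$ have sum at most $9\eps_*$. So $\eps_i$ reaches $\eps_*$ while
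\[
s_i\ge(1-189\eps_*)s_0\ge(1-\beta/2)m.
\]
Call the numbers $s_i$ from this point on \emph{marked}. They decrease by factors between $1/2$ and $1-4\eps_*$ until they fall below $\sqrt m$. By Lemma \ref{lem:probe}, for every marked $s\ge\sqrt m$, one of the counts has a probe at $(s,\eps_*)$ of strength at least $c$ ending at $\ell$.

\medskip
Put $K^*=\max(K,\sqrt m)$ and $\Lambda=\log(m/K^*)$. Let $\Lambda_0$ be a large constant, to be fixed in Step 4.

\medskip
\emph{Step 3: the case $\Lambda<\Lambda_0$.} Here $K\ge e^{-\Lambda_0}m$. Take the probe at the first marked number $s$. We have $u\ge(1-\beta)m\ge K$. By \eqref{eq:mean} and Lemma \ref{lem:height}, Lemma \ref{lem:sens} applies with $h=K$ and $M=6e^{\Lambda_0/2}$. Lemma \ref{lem:sep} with $h=t'=t=K$ then gives $K-N\ge c'K$, where $c'>0$ depends on $p$, $\beta$, and $\Lambda_0$. Hence
\[
N\le e^{-c'}K\le K(K/m)^{c'/\Lambda_0}.
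\]

\medskip
\emph{Step 4: the case $\Lambda\ge\Lambda_0$.} Start from the first marked number. After choosing $s$, choose the largest marked number which is at most $\lceil\eps_*s\rceil$, and stop before going below $2K^*$. Each choice loses a factor of at most $2/\eps_*$. At least half of the corresponding probes are for the same count, say the first. For $\Lambda_0$ large we thus obtain $n\ge c\Lambda$ probes $Z_1,\dots,Z_n$ for the first count, at marked numbers $\sigma_1>\dots>\sigma_n\ge2K^*$. They are uncorrelated by Lemma \ref{lem:probe}. Write $u_i\ge K$ for the value of $u$ at $(\sigma_i,\eps_*)$.

To check the hypothesis of Lemma \ref{lem:sens}, let $Y=\sum_i\sqrt{\sigma_i}\,G(S_{u_i})$. For $i\le j$, the covariance of the $i$th and $j$th terms is at most $2\sqrt{\sigma_j/\sigma_i}$, which decays geometrically in $j-i$. So $\Var Y\le Cn$. By (R1) and (R2), $\log(1/\gamma(E_K))\le10\Lambda$. Lemma \ref{lem:gauss}(c), with $E$ the whole space, gives
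\[
\gamma[Y\mid E_K]\le C\sqrt{n\Lambda}\le C'n .
\]
By \eqref{eq:mean} every term of $Y$ has nonnegative conditional mean. So at least half of the terms have conditional mean at most $2C'$, and for these Lemma \ref{lem:sens} gives $\gamma[Z_i\mid E_K]\ge c$. For the others, $\gamma[Z_i\mid E_K]\ge0$.

The variable $Z=n^{-1/2}\sum_iZ_i$ therefore has variance at most $1$, is independent of $E'_K$, and has $\mu=\gamma[Z\mid E_K]\ge c\sqrt\Lambda$. By Lemma \ref{lem:gauss}(b),
\[
\gamma(Z\le\mu/2\mid E_K)\le e^{-\mu^2/8}\qquad\text{and}\qquad\gamma(Z>\mu/2\mid E'_K)\le e^{-\mu^2/8}.
\]
Consequently there is $c_1\in(0,1/2]$, not depending on $\Lambda_0$, such that
\begin{equation}\label{eq:overlap}
\gamma(E_K\cap E'_K)\le e^{-c_1\Lambda}\big(\gamma(E_K)+\gamma(E'_K)\big).
\end{equation}
This inequality is symmetric, so it does not matter which count had the probes.

If $K\ge\sqrt m$, then (R1) and \eqref{eq:overlap} give $\pi(K,K)\le3(K/m)^{c_1}$. Since $K(K/m)^{c_1}\ge m^{1/4}$, inequality \eqref{eq:few} gives $N\le7K(K/m)^{c_1}$. We fix $\Lambda_0$ so large that also $e^{c_1\Lambda_0/2}\ge7$, and obtain $N\le K(K/m)^{c_1/2}$.

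If $K<\sqrt m$, let $x=m^{-c_1/8}$, so that $e^{-c_1\Lambda}=x^4$. Suppose that neither event in \eqref{eq:rare} occurs. Then (R2) and \eqref{eq:overlap} give
\[
\pi(K,K)\le x^4\big(1+x^{-1}\log^2m\big)\le x^2,
\]
and so $N\le Kx\le K(K/m)^{c_1/8}$.

\medskip
\emph{Step 5: probabilities.} We have shown that $N\le K(K/m)^c$ for a constant $c>0$ under three assumptions: the pair is regular, neither event in \eqref{eq:rare} occurs for $x=m^{-c_1/8}$, and, for type I, $z\in S_{\lfloor m-5\eps_0m\rfloor}$. By Lemma \ref{lem:regular}, the first two fail with total probability at most $2x+O(m^{-4})$. The event $z\in S_K$ has probability $K/m$, so conditionally on it they fail with probability at most $2x+O(m^{-3})$. The proposition follows with $C=5A$, after decreasing $c$. \qed

\section{Conclusion}\label{conclusion}

Large violations of the voter bloc criteria under STV do not require a designed profile. In large impartial electorates with many candidates, and with $k/m$ bounded away from $1$, the bullet votes for almost any one loser decide a constant fraction of the seats. For a fixed number of seats they decide all of them. A rule satisfying ILVB, such as Chamberlin--Courant or the rule of \cite{ALPPR}, changes no seat in the same experiment. Meek's recomputed quota gives complete protection against the fringe ballots of Theorem \ref{thm:quota}, but none against the blocs of Theorem \ref{thm:bloc}. This agrees in direction with the Scottish data in \cite{GJM}, where Meek STV has fewer violations of ILVB than Scottish STV but still has some.

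Several questions remain. We have made no attempt to optimize the exponent $c$, and we do not know how many candidates or voters are needed before the effect is visible. Our proof also relies on the ordinary candidates being interchangeable, which makes every elimination among them close. It would be valuable to know whether the amplification persists in spatial models, or whether a low-dimensional electorate keeps the damage local. Finally, one can ask how many seats change in a typical election under the expanding approvals rule, which had the most violations in \cite{GJM}.

\end{document}
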